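# On Reconstructing Training Batches from Compressed Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping only the largest entries of a gradient, or only its signs, is often proposed as a defense against data reconstruction. Existing provable attacks on randomly initialized networks cover neither case. We show that both defenses fail for two-layer ReLU networks of polynomial width and incoherent inputs. From one Top-$k$ gradient at any fixed sparsity, a polynomial-time algorithm recovers all but an arbitrarily small fraction of a large batch. The labels are arbitrary, and the batch size $B$ may be any polynomial in the input dimension $d$. Under a gradient diversity condition, signs alone suffice. Without a time limit, $O(Bd\log B)$ signs are enough, which is optimal up to the logarithm. For arbitrary perturbations of the gradient, we prove matching bounds on the number of examples that can be hidden. As a consequence, a compressor with error feedback hides a number of examples that does not grow with the number of rounds, provided the weights stay near initialization.

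## 1 Introduction

In collaborative training, data owners share gradients in place of examples. Gradient inversion attacks can often recover the examples anyway (Zhu et al., 2019; Geiping et al., 2020; Yin et al., 2021). Two countermeasures are attractive because training systems already use them:

- Summing over a large batch mixes the examples together.
- Compressing the gradient discards most of its entries or most of their bits.

We examine both in the standard model for provable attacks. Consider

$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\max\{\langle w_j,x\rangle,0\},$$

with fixed signs $a_j\in\{\pm1\}$ and independent weights $w_j\sim N(0,I_d)$. A worker holds unit vectors $x_1,\dots,x_B$, fixed before the weights are drawn. Let the *residual* $r_i$ be the derivative of the $i$-th loss with respect to $f(x_i)$. The gradient $g\in\mathbb R^{m\times d}$ of the total loss has rows

$$g_j=\frac{a_j}{\sqrt m}G(w_j),\qquad G(w)=\sum_{i=1}^B r_i\,\chi(\langle w,x_i\rangle)\,x_i,\qquad \chi(t)=\mathbf 1[t>0].\tag{1}$$

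The attacker sees the network and a compressed version of $g$. It does not choose the weights.

**Provable reconstruction.** Wang et al. (2023) recover linearly independent inputs from the gradient of a wide random network. Liu et al. (2024) extend the analysis to several defenses, including noise, clipping and dropout. For magnitude pruning they obtain no guarantee for the attacker, and they single it out as the most effective defense they tested.

**Gradient compression.** Top-$k$ and sign compression introduce errors that are biased, depend on the data, and can be as large as the gradient itself. Averaging over more neurons does not remove them. It has therefore been open whether these compressors protect a batch against every efficient attacker.

**Our contributions.** For incoherent inputs and polynomial width, we show that they do not.

- One Top-$k$ message reveals nearly all of a large batch in polynomial time, for every fixed sparsity and arbitrary labels (Theorem 1).
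- The same holds for signs when the per-example gradients are diverse. The number of sign bits needed is $\tilde\Theta(Bd)$ (Theorems 2 and 4).
- With residuals of constant order, a perturbation of squared norm $n$ hides $O(n)$ examples, and this is tight (Theorems 3 and 4). This yields an attack on every contractive compressor used with error feedback (Corollary 2).

## 2 Related Work

### 2.1 Gradient Inversion

**Empirical attacks.** Zhu et al. (2019) reported that pruning defeats gradient matching. Yue et al. (2023) later reconstructed images from compressed gradients in experiments.

**Attacks with guarantees.** Wang et al. (2023) and Liu et al. (2024) are the closest to our work. Dimitrov et al. (2024) recover small batches exactly by exploiting the low rank of an uncompressed gradient. Fowl et al. (2022) and Boenisch et al. (2023) let the server plant the weights.

### 2.2 Tensor Methods and Gaussian Approximation

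**Tensor decomposition.** Hermite tensors are a standard tool for learning networks (Janzamin et al., 2015), and tensor powers are the standard way to handle more than $d$ components (Bhaskara et al., 2014). Our decomposition uses the spectral truncation of Schramm and Steurer (2017), the Gaussian rounding of Ma et al. (2016), and power iteration (Anandkumar et al., 2014). We add a selection step that makes the total squared error linear in the squared perturbation.

**Gaussian approximation.** We analyze thresholding by the Malliavin–Stein method (Nourdin and Peccati, 2012). Nourdin and Rosiński (2014) relate small tensor contractions to asymptotic independence, and Wang et al. (2024) use approximate Stein identities for polynomial features. We also use the matching loss of Auer et al. (1995). Controlling truncated moments by anti-concentration follows Daskalakis et al. (2018).

## 3 Reconstruction from Compressed Gradients

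Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. A *list* $\mathcal L$ is a set of at most $B$ unit vectors. We measure its error by

$$\operatorname{dist}(x,\mathcal L)=\min_{v\in\mathcal L}\min_\pm\|x\pm v\|\le\sqrt2,\qquad \operatorname{Err}(\mathcal L)=\sum_{i=1}^B\operatorname{dist}(x_i,\mathcal L)^2 .$$

The distance to an empty list is $\sqrt2$. We ignore signs because negating $x_i$ at a fixed residual changes $G$ only by a constant vector.

### 3.1 Gradient Compressors

**Definition 1 (Top-$k$).** The message contains the positions and values of $k$ entries of $g$ of largest magnitude, with ties broken arbitrarily.

**Definition 2 (Sign).** The message contains the sign of each entry of $g$, with $\operatorname{sign}(0)=0$.

**Definition 3 (Error feedback).** Let $\mathcal C$ satisfy $\|\mathcal C(v)-v\|\le q\|v\|$ for all $v$, where $q<1$. Starting from $e_1=0$, a worker with gradient $g^{(t)}$ in round $t$ sends $\tilde g^{(t)}=\mathcal C(g^{(t)}+e_t)$ and stores $e_{t+1}=e_t+g^{(t)}-\tilde g^{(t)}$.

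### 3.2 Herm-Rec: Reconstruction from Hermite Coefficients

Let $h_n$ be the orthonormal Hermite polynomials, and write $\chi=\sum_nc_nh_n$. Let $H_n(w)$ be the symmetric tensor satisfying $\langle H_n(w),x^{\otimes n}\rangle=h_n(\langle w,x\rangle)$ for unit $x$. Given an integer $s$, put $K=3s$. The vector $\mathcal H(w)\in\mathbb R^M$ lists the coordinates of $H_0(w),\dots,H_K(w)$ in orthonormal bases of the symmetric tensors. Let $\Phi$ be the standard normal distribution function, and let $\Psi'=\Phi$.

> **Algorithm 1 (Herm-Rec).** Parameters: order $s$, level $\theta$, radius $\rho$.
>
> *For a Top-$k$ message with $k\ge\delta md$, or a Sign message ($s$ odd):*
>
> 1. **Mark.** Choose a column $l$ and write $z_j=a_jg_{jl}$.
>    - For Sign, choose $l$ uniformly and mark the neurons with $z_j>0$.
>    - For Top-$k$, choose $l$ uniformly among columns with at least $\delta m/2$ kept entries. Negate $z$ if necessary so that at least half of its kept values are nonnegative. Mark the neurons strictly above the $\lceil\delta m/4\rceil$-th largest kept value.
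> 2. **Probit fit.** Put $\hat y=\frac1m\sum_{j\text{ marked}}\mathcal H(w_j)$. Minimize $\mathbb E_w\Psi(\langle p,\mathcal H(w)\rangle)-\langle p,\hat y\rangle$ over $\|p\|\le\rho$.
> 3. **Least-squares fit (Top-$k$ only).** Minimize $\sum_{j\text{ marked}}(z_j-\langle p,\mathcal H(w_j)\rangle)^2$.
> 4. For each fit, normalize the degree-$K$ block of $p$ to unit norm and decompose it at level $\theta$ by Lemma 1.
>
> *For a general message $\tilde g\in\mathbb R^{m\times d}$ ($s$ even):* apply Lemma 1 to
> $$\mathcal T(\tilde g)=\frac1{c_{K-1}\sqrt m}\sum_ja_j\,\tilde g_j\otimes H_{K-1}(w_j).$$

A column of the gradient evaluates a function $Z(w)=\sum_i\beta_i\chi(\langle w,x_i\rangle)$ at the weights. Let $P$ be its part of degree at most $K$. The top coefficient of $P$ is proportional to $\sum_i\beta_ix_i^{\otimes K}$, which identifies the inputs.

The remainder $Z-P$ is a deterministic function of $w$. We show that, relative to all polynomials of degree at most $K$, it nevertheless behaves like independent Gaussian noise. If $P$ has bounded variance, the marks then approximately follow a probit model. If $P$ dominates, the marks barely depend on the remainder, and least squares is nearly unbiased.

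**Comparison with related methods.**

- **Comparison with Wang et al. (2023).** For uncompressed gradients and small batches, their attack needs much less width and does not assume incoherence. It requires $B\le d$ and an accurate moment tensor. Theorem 3 tolerates errors whose squared norm is a constant fraction of $B$.
- **Comparison with Liu et al. (2024).** Their attack guarantees concern defenses that preserve the moment tensor up to scaling and sampling error. Top-$k$ and Sign do not preserve it. Steps 2 and 3 remove the resulting bias.

## 4 Reconstruction Analysis

**Assumption 1 (Incoherence).** $|\langle x_i,x_{i'}\rangle|\le\mu<1$ for all $i\ne i'$.

**Assumption 2 (Flatness).** The numbers $b_{il}=\sqrt d\,r_ix_{il}$ satisfy $\frac1{Bd}\sum_{i,l}\big(b_{il}^4+|b_{il}|^{-1/2}\big)\le L$.

Flatness ensures that a typical column involves most examples. Without it, some examples could be supported entirely on columns that Top-$k$ discards.

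Residuals depend on the weights, so our guarantees are uniform in $r$. We say that a bound holds *with confidence $1-\epsilon$* if the following is true with probability at least $1-\epsilon$ over the weights: for every admissible $r$ and message, the algorithm meets the bound with probability at least $1-\epsilon$ over its own coins. Running times count real arithmetic operations. Proofs are in Appendix A.

**Theorem 1 (Top-$k$).** *Fix an odd $s$, $L\ge1$ and $\delta,\epsilon\in(0,1)$. There is a constant $C_0=C_0(s,L,\delta,\epsilon)$ with the following property. Suppose Assumptions 1 and 2 hold and*

$$B\ge C_0,\qquad \mu^s\le B^{-2},\qquad m\ge C_0d^{14s},\qquad k\ge\delta md .$$

*Then Herm-Rec, with $\theta,\rho$ determined by $s,L,\delta,\epsilon,B$, returns two lists in time $C_0m^{O(1)}$. With confidence $1-\epsilon$, one of them has $\operatorname{Err}\le\epsilon B$.*

The sparsity and the accuracy affect only constants, and not the exponents.

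**Theorem 2 (Sign).** *Fix an odd $s$, $L\ge1$ and $\epsilon\in(0,1)$, and let $C_0=C_0(s,L,\epsilon)$ be sufficiently large. Suppose Assumptions 1 and 2 hold, $B\ge C_0$, $\mu^s\le B^{-2}$, and*

$$\mathbb E_w\|G(w)\|^2\le LB.\tag{2}$$

*A list with $\operatorname{Err}\le\epsilon B$ can be found with confidence $1-\epsilon$:*

1. *by Herm-Rec in time $C_0m^{O(1)}$, if $m\ge C_0d^{14s}$;*
2. *with no time limit from $\lceil C_0Bd\log B\rceil$ signs in one column, if $m$ is at least that large.*

Condition (2) expresses gradient diversity: the per-example gradients add up roughly like orthogonal vectors. It excludes batches whose mean gradient dictates every sign. All the assumptions hold in the usual random model.

**Corollary 1.** *Fix $\alpha,\delta,\epsilon>0$. Take independent uniform inputs on the sphere, arbitrary labels in $\{\pm1\}$, logistic loss, and $\sum_ja_j=0$. Let $B\le d^\alpha$ be sufficiently large, and let $m\ge d^{C(1+\alpha)}$ for an absolute constant $C$. With probability at least $1-\epsilon$, Herm-Rec attains $\operatorname{Err}\le\epsilon B$ on one of its two lists from a Top-$k$ message with $k\ge\delta md$. If $B\le d$, it also does so from a Sign message.*

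We next allow arbitrary errors and drop Assumption 2. For scale, one example with $|r_i|=1$ has a gradient of squared norm about $1/2$.

**Theorem 3 (Arbitrary perturbations).** *Let $\theta>0$, $R\ge1$ and $\epsilon\in(0,1/2]$. Under Assumption 1, let $s$ be even with $\mu^s\le\epsilon/(RB)$, and let $m\ge2(3d)^{6s}BR^2\epsilon^{-3}$. For all $r$ with $\|r\|\le R\theta$ and all messages $\tilde g$, Herm-Rec runs in time $m^{O(1)}$. With confidence $1-\epsilon$, its output satisfies*

$$\sum_{i:|r_i|\ge\theta}\operatorname{dist}(x_i,\mathcal L)^2\le C\Big(\frac{s^{3/2}\|\tilde g-g\|^2}{\theta^2}+\epsilon^2\Big),$$

*where $C$ is an absolute constant.*

When $\mu=d^{-\Omega(1)}$ and $B,R,1/\epsilon$ are polynomial in $d$, the order $s$ is constant. For any fixed $\mu<1$, it is logarithmic, and quasi-polynomial width suffices.

**Error feedback.** Now let $x_1,\dots,x_B$ be the worker's whole data set, used over $T$ rounds. Let $W_t$ be the first-layer weights in round $t$, starting from the random initialization $W_1$. Let $r_{t,i}$ be the residual of example $i$ in round $t$, set to zero outside the mini-batch. Put $r_i=\sum_tr_{t,i}$.

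**Corollary 2.** *Suppose $\sum_{t,i}|r_{t,i}|\le R\theta$, $\|g^{(t)}\|\le g_{\max}$ and $\|W_t-W_1\|\le\Delta$. Assume the conditions on $\mu,s,m$ in Theorem 3, and also $m\ge27s^5(\Delta^2+B)(R/\epsilon)^6$. With confidence $1-2\epsilon$, Herm-Rec applied to $\sum_t\tilde g^{(t)}$ satisfies*

$$\sum_{i:|r_i|\ge\theta}\operatorname{dist}(x_i,\mathcal L)^2\le C\Big(\frac{s^{3/2}q^2g_{\max}^2}{(1-q)^2\theta^2}+\epsilon^2\Big).$$

Consider one pass with mini-batches of size $b$, residuals of constant order, $g_{\max}^2=O(b)$ and constant $s$. Then only $O(b/(1-q)^2)$ examples stay hidden, however many are processed. For Lipschitz losses, $\Delta$ can be taken independent of $m$ under SGD, and under Adam or AMSGrad with a fixed stabilizer, because $\|g^{(t)}\|\le\sum_i|r_{t,i}|$.

**Theorem 4 (Lower bounds).** *Take independent uniform inputs on the sphere, independent uniform labels $y_i\in\{\pm1\}$, and loss $-y_if(x_i)$. The following hold at every width and for every attacker.*

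1. *For each $n\le B$, there is a message with $\mathbb E\|\tilde g-g\|^2=n/2$ that forces $\operatorname{Err}\ge n$ with probability at least $1-2B^2e^{-d/8}$.*
2. *From any message of $t$ bits, $\Pr[\operatorname{Err}<B/2]\le2^t(8Be^{-d/8})^{B/2}$.*

For polynomial $B$, Theorem 3 is therefore tight up to a constant, and the bit count in Theorem 2 is tight up to $\log B$.

## 5 Discussion

These results rule out a general security guarantee for pruning or sign compression. They do not give a practical attack: the exponents and constants are large, and we ran no experiments. The analysis covers two-layer networks near initialization. Theorems 1 and 2 need incoherent inputs, may miss an $\epsilon$ fraction of the batch, and say nothing about small batches. The smallest width that admits an efficient attack remains open.

## 6 Conclusion

A large incoherent batch supplies its own Gaussian dither, which makes the bias of Top-$k$ and sign compression removable. Together with a robust tensor decomposition, this gives polynomial-time reconstruction from one compressed gradient. Under error feedback, summing the messages gives reconstruction for every contractive compressor.

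## References

- A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.
- E. Baum, D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.
- A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
- F. Boenisch et al. When the curious abandon honesty: Federated learning is not private. *EuroS&P*, 2023.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
- D. Dimitrov, M. Baader, M. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. *NeurIPS*, 2024.
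- L. Fowl et al. Robbing the Fed: Directly obtaining private data in federated learning with modified models. *ICLR*, 2022.
- J. Geiping, H. Bauermeister, H. Dröge, M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? *NeurIPS*, 2020.
- M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. arXiv:1506.08473, 2015.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- X. Li, B. Karimi, P. Li. On distributed adaptive optimization with gradient compression. *ICLR*, 2022.
- S. Liu et al. Data reconstruction attacks and defenses: A systematic evaluation. arXiv:2402.09478, 2024.
- T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.
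- I. Nourdin, J. Rosiński. Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Ann. Probab.*, 2014.
- T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. *AISTATS*, 2023.
- Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials with three-layer neural networks. *ICLR*, 2024.
- H. Yin et al. See through gradients: Image batch recovery via GradInversion. *CVPR*, 2021.
- K. Yue et al. Gradient obfuscation gives a false sense of security in federated learning. *USENIX Security*, 2023.
- L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. *NeurIPS*, 2019.

## A Proof of Reconstruction Results

For functions of a fresh standard Gaussian $w$, we write $\|\cdot\|_p$ for the $L^p$ norm. We write $\hat{\mathbb E}$ for the average over $w_1,\dots,w_m$. We use the following standard facts.

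- **(F1)** The coordinates of $\mathcal H$ are orthonormal, and $\mathbb E[\chi(\langle w,x\rangle)H_n(w)]=c_nx^{\otimes n}$ for unit $x$. Also $\sum_{n\ge1}c_n^2=1/4$. For odd $n$, $c_n^2=h_{n-1}(0)^2/(2\pi n)\ge n^{-3/2}/9$.
- **(F2)** A polynomial $Q$ of degree at most $K$ satisfies $\|Q\|_4\le3^{K/2}\|Q\|_2$.
- **(F3)** If such a $Q$ is nonzero, then $\Pr[|Q|\le\alpha\|Q\|_2]\le CK\alpha^{1/K}$ (Carbery and Wright, 2001).
- **(F4)** For symmetric tensors $A,A'$ of orders $n,n'$, the product formula (Nourdin and Peccati, 2012, Chapter 2) gives
$$\big\langle\nabla\langle A,H_n\rangle,\nabla\langle A',H_{n'}\rangle\big\rangle=\sum_{a=1}^{\min(n,n')}C_{n,n',a}\langle A\otimes_aA',H_{n+n'-2a}\rangle .$$
Here $\otimes_a$ contracts $a$ indices, and the constants do not depend on $d$.
- **(F5)** For symmetric $D\times D$ matrices with $\sum_aS_a^2\preceq I$ and independent standard normals $\omega_a$, we have $\Pr[\|\sum_a\omega_aS_a\|_{\rm op}\ge x]\le2De^{-x^2/2}$ (Tropp, 2012).

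For a unit vector $\beta\in\mathbb R^B$, define

$$A_n=\sum_i\beta_ix_i^{\otimes n},\qquad Z=\sum_i\beta_i\chi(\langle w,x_i\rangle)=\sum_nc_n\langle A_n,H_n\rangle,\qquad P=\sum_{n\le K}c_n\langle A_n,H_n\rangle,$$

$$\Lambda^2=\operatorname{Var}P,\qquad \sigma^2=\sum_{n>K}c_n^2>0,\qquad \gamma=\max_i\beta_i^2+\mu .$$

If $B\mu^s\le1$, then for every $n\ge K$,

$$\big|\|A_n\|^2-1\big|\le B\mu^n\le\mu,\qquad\text{and hence}\qquad\|Z-P\|_2\le1.\tag{3}$$

### A.1 Proof of Theorem 1

Constants in this proof depend only on $s,L,\delta,\epsilon$. They are chosen in their order of appearance, and $C_0$ is chosen last.

**Choosing a column.** Put $L_1=12L/(\delta\epsilon)$. Call column $l$ *typical* if $\frac1B\sum_i(b_{il}^4+|b_{il}|^{-1/2})\le L_1$. By Markov's inequality, at most a fraction $L/L_1$ of the columns are atypical. At least a fraction $\delta/2$ of the columns have $\delta m/2$ or more kept entries. The chosen column is therefore typical with probability at least $1-\epsilon/3$.

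Assume that it is, and put $b=(b_{il})_i$ and $\beta=\pm b/\|b\|$. Choose the sign so that $z_j$ is a fixed positive multiple of $Z(w_j)$. Jensen's inequality gives $L_1^{-4}B\le\|b\|^2\le L_1^{1/2}B$. Also $\max_ib_i^2\le(L_1B)^{1/2}$. Thus

$$\gamma\le L_1^{9/2}B^{-1/2}+B^{-2/s},$$

which tends to zero as $B$ grows.

At most $\epsilon B/4$ indices have $|b_i|<(\epsilon/4L_1)^2$. Every other index satisfies

$$|\beta_i|\ge\theta:=\vartheta/\sqrt B,\qquad\text{where }\vartheta=(\epsilon/4L_1)^2L_1^{-1/4}.$$

**Reduction to estimating $A_K$.** Suppose one fit produces a normalized block within $\epsilon'$ of $\pm A_K$. Lemma 1 with $\zeta=\epsilon/3$ gives

$$\operatorname{Err}\le\frac{\epsilon B}2+C\,\frac{(\epsilon'^2+B^{-2})B}{\vartheta^2}+C .$$

This is at most $\epsilon B$ for a small constant $\epsilon'$ and large $B$. Since $K$ is odd, $c_K\ne0$. By (3), it is enough that one fit, up to positive scaling, estimates $c_KA_K$ within a sufficiently small constant $\epsilon''$.

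**The marked set.** Any entry larger than a nonnegative kept entry is itself kept. Hence there is a $\tau$ such that the marked neurons are exactly those with $w_j\in\Omega=\{Z>\tau\}$. By construction,

$$\hat{\mathbb E}\,\mathbf 1[Z\ge\tau]\ge\delta/4,\qquad\hat{\mathbb E}\,\mathbf 1[Z>\tau]\le1/4 .$$

We work on the event of Lemma 2 with accuracy $\eta=\min(\eta_1,\eta_2)$, where $\eta_1\le\delta/16$ and $\eta_2$ are chosen below. Because $Z$ takes finitely many values, that lemma also covers the set $\{Z\ge\tau\}$. Therefore

$$\Pr[Z\ge\tau]\ge3\delta/16,\qquad\Pr[Z\le\tau]\ge1/2.\tag{4}$$

**Case I: large $\Lambda$.** By (F3), there is a constant $\lambda_1>0$ such that $\Pr[Q^2\le16\lambda_1/\delta]\le\delta/16$ whenever $\deg Q\le K$ and $\|Q\|_2=1$. Every set $\Omega$ of probability at least $\delta/8$ consequently satisfies $\mathbb E[\mathbf 1_\Omega\mathcal H\mathcal H^\top]\succeq\lambda_1I$.

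Put $\eta_1=\min(\delta/16,\lambda_1/2,\lambda_1\epsilon''/4)$, and let $\Lambda_0$ be given by Lemma 5 for accuracy $\eta_1$. Suppose $\Lambda\ge\Lambda_0$. That lemma and (4) give $\Pr[\Omega]\ge\delta/8$.

Write $P=\langle p,\mathcal H\rangle$, and rescale the least-squares solution $\hat p$ to the units of $Z$. Then

$$\hat p-p=\big(\hat{\mathbb E}[\mathbf 1_\Omega\mathcal H\mathcal H^\top]\big)^{-1}\,\hat{\mathbb E}[\mathbf 1_\Omega(Z-P)\mathcal H].$$

By Lemmas 2 and 5, the inverse has operator norm at most $2/\lambda_1$, and the vector has norm at most $2\eta_1$. Hence $\|\hat p-p\|\le\epsilon''$.

**Case II: $\Lambda\le\Lambda_0$.** By (3), $\operatorname{Var}Z\le\Lambda_0^2+1$. Chebyshev's inequality and (4) give $(\mathbb EZ-\tau)^2\le8\operatorname{Var}Z/\delta$. The coefficient vector $p^*$ of $(P-\tau)/\sigma$ therefore has norm at most

$$\rho:=\sigma^{-1}\sqrt{(\Lambda_0^2+1)(1+8/\delta)}.$$

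Let $\lambda_2$ be the constant of Lemma 6 for this radius, and put $\eta_2=\lambda_2\epsilon''/3$. Lemmas 2 and 4 give

$$\|\hat y-\mathbb E[\Phi(\langle p^*,\mathcal H\rangle)\mathcal H]\|\le2\eta_2 .$$

By Lemma 6, the computed probit fit is within $\epsilon''$ of $p^*$ with probability at least $1-\epsilon/3$. The degree-$K$ block of $p^*$ is $c_KA_K/\sigma$, and $\sigma\le1$, so this accuracy suffices.

The column choice, the probit fit and the decomposition each fail with probability at most $\epsilon/3$. All steps take polynomial time. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Theorem 2, part 1.** Follow Section A.1 with $\delta=1$, and require in addition that a typical column satisfy $d\,\mathbb E\,G(w)_l^2\le L_1B$. By (2), the atypical fraction is at most $2L/L_1\le\epsilon/3$.

A typical column has $\mathbb EZ^2\le L_1B/\|b\|^2\le L_1^5$, and the threshold is $\tau=0$. Case II now applies with $\Lambda_0=L_1^{5/2}$ and $\rho=\Lambda_0/\sigma$.

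**Theorem 2, part 2.** Part 1 uses the neurons only to estimate $\mathbb E[\mathbf 1_\Omega\mathcal H]$ within $\eta_2$. Let $\mathcal F$ be the family of sets

$$\Big\{w:\sum_{i\le B}\beta_i'\chi(\langle w,x_i'\rangle)>0\Big\},$$

over all $\beta'$ and $x'$. These are threshold networks with $B+1$ units and $O(Bd)$ weights, so their VC dimension is $O(Bd\log B)$ (Baum and Haussler, 1989). Symmetric differences of pairs of these sets obey the same bound.

By the $\varepsilon$-net theorem, with probability at least $1-\epsilon$, the first $\lceil C_0Bd\log B\rceil$ weights hit every such difference of probability at least $\eta_2^2$. Choose any $\Omega'\in\mathcal F$ consistent with the marks of those neurons. Bessel's inequality gives $\|\mathbb E[(\mathbf 1_{\Omega'}-\mathbf 1_\Omega)\mathcal H]\|\le\eta_2$. We may thus use $\hat y=\mathbb E[\mathbf 1_{\Omega'}\mathcal H]$. ∎

**Corollary 1.** For a uniform unit vector $x$ and a fixed unit vector $v$,

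$$\Pr[|\langle x,v\rangle|\ge t]\le2e^{-dt^2/2}.\tag{5}$$

Assumption 1 therefore holds with $\mu=\sqrt{6\log(Bd)/d}$, except with probability $d^{-3}$. The least odd $s>4\alpha$ gives $\mu^s\le B^{-2}$ for large $d$.

Logistic residuals satisfy $|r_i|\le1$ and $|r_i|^{-1/2}\le\sqrt2\,e^{|f(x_i)|/2}$ for either label. Given $x_i$, the output $f(x_i)$ is a centered 1-Lipschitz function of the Gaussian weights, so $\mathbb Ee^{|f(x_i)|/2}=O(1)$. The variable $\sqrt d\,x_{il}$ has bounded density and fourth moment at most 3. By Markov's inequality, Assumption 2 holds with $L=O(1/\epsilon)$, except with probability $\epsilon/4$.

If $B\le d$, the input matrix $X$ has $\|X\|_{\rm op}=O(1)$ with probability $1-o(1)$. Then $\|G(w)\|\le\|X\|_{\rm op}\|r\|$ implies (2). Apply Theorems 1 and 2 with $\epsilon/4$ in place of $\epsilon$. ∎

### A.3 Proofs of Theorem 3 and Corollary 2

Put $n=K-1$, which is odd. By linearity,

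$$\mathcal T(\tilde g)-\sum_ir_ix_i^{\otimes K}=\underbrace{\mathcal T(\tilde g-g)}_{I}+\underbrace{\sum_ir_i\,x_i\otimes E_i}_{II},\qquad E_i=c_n^{-1}\hat{\mathbb E}[\chi(\langle w,x_i\rangle)H_n]-x_i^{\otimes n}.$$

**Bounding term I.** The mean of $\hat\Sigma=\hat{\mathbb E}[H_nH_n^\top]$ is an orthogonal projector. By (F2),

$$\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|^2\le\mathbb E\|H_n\|^4/m\le(3d)^{2n}/m\le\epsilon/2 .$$

With probability at least $1-\epsilon/2$, we thus have $\|\hat\Sigma\|_{\rm op}\le2$. On this event, $\|I\|^2\le2c_n^{-2}\|\tilde g-g\|^2\le Cs^{3/2}\|\tilde g-g\|^2$ for every message.

**Bounding term II.** By (F1), each $E_i$ is centered and $\mathbb E\|E_i\|^2\le d^n/(c_n^2m)\le(9d)^n/m$. By Markov's inequality, $\sum_i\|E_i\|^2\le\epsilon^2/R^2$ with probability at least $1-\epsilon/2$. Cauchy–Schwarz then gives $\|II\|\le\epsilon\theta$ for every admissible $r$.

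Apply Lemma 1 with $\beta=r$ and $\zeta=\epsilon$, noting that $\|r\|B\mu^s\le\epsilon\theta$. This proves Theorem 3. ∎

**Corollary 2.** We use the telescoping identity and bounded-residual argument from the analysis of error feedback (Karimireddy et al., 2019; Li et al., 2022, Lemma 2). Since $\|e_{t+1}\|\le q(\|e_t\|+g_{\max})$,

$$\Big\|\sum_t\tilde g^{(t)}-\sum_tg^{(t)}\Big\|=\|e_{T+1}\|\le\frac{q\,g_{\max}}{1-q}.$$

It remains to control the movement of the weights. Put $\alpha=\epsilon^2/(3R^2s^{3/2})$, so that $m\ge(\Delta^2+B)/\alpha^3$. By Chebyshev's inequality, except with probability $B/(m\alpha)\le\epsilon$, every example has at most $2\alpha m$ neurons with $|\langle w_j,x_i\rangle|\le\alpha$. In each round, at most $\Delta^2/\alpha^2\le\alpha m$ neurons are farther than $\alpha$ from their initial values.

For each round and example, at most $3\alpha m$ activations therefore differ from those at $W_1$. Let $g$ be given by (1) with weights $W_1$ and the summed residuals. Then

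$$\Big\|\sum_tg^{(t)}-g\Big\|\le\sqrt{3\alpha}\sum_{t,i}|r_{t,i}|\le\epsilon\theta s^{-3/4}.$$

Since $\|r\|\le R\theta$, Theorem 3 applies. ∎

### A.4 Proof of Theorem 4

For part 1, send the gradient of the last $B-n$ examples. The independent labels cancel the cross terms, so $\mathbb E\|\tilde g-g\|^2=n/2$. The attacker's list is independent of the omitted inputs. By (5), each omitted input is at distance less than 1 from the list with probability at most $2Be^{-d/8}$. A union bound completes the argument.

For part 2, fix the weights and the attacker's coins. There are then at most $2^t$ possible lists. If $\operatorname{Err}<B/2$, at least $B/2$ inputs are at distance less than 1 from the list. For a fixed list, this has probability at most $2^B(2Be^{-d/8})^{B/2}$. Sum over the lists. ∎

### A.5 Intermediate Lemmata

**Lemma 1 (Robust decomposition).** *Suppose $B\mu^s\le1/2$. Let $\beta\in\mathbb R^B$ be arbitrary, $\theta>0$ and $\zeta\in(0,1)$. Given a tensor $\hat A$ of order $3s$, one can compute a list in time $\operatorname{poly}(d^s,1/\zeta)$ such that, with probability at least $1-\zeta$,*

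$$\sum_{i:|\beta_i|\ge\theta}\operatorname{dist}(x_i,\mathcal L)^2\le C\,\frac{\|\hat A-\sum_i\beta_ix_i^{\otimes3s}\|^2+\|\beta\|^2B^2\mu^{2s}}{\theta^2}+C\zeta^2 .$$

*Proof.* Rescale so that $\theta=1$. We may assume $\|\beta\|\ge1$, since otherwise the sum is empty.

**Reduction to orthonormal components.** Let $D=d^s$, let $X$ have columns $x_i^{\otimes s}$, and put $\Sigma=X^\top X$. Then $\|\Sigma-I\|\le B\mu^s\le1/2$, so $B\le D$. The columns $u_i$ of $X\Sigma^{-1/2}$ are orthonormal, and

$$\sum_i\|u_i-x_i^{\otimes s}\|^2=\|I-\Sigma^{1/2}\|^2\le B^2\mu^{2s}.$$

Replacing each $x_i^{\otimes3s}$ by $u_i^{\otimes3}$ moves the target tensor by at most $3\|\beta\|B\mu^s$.

Suppose a vector $v$ is within $t$ of $\pm x_i^{\otimes s}$. Reshape it as a $d\times d^{s-1}$ matrix. Its best rank-one approximation is within $2t$ of $\pm x_i^{\otimes s}$, so its top left singular vector is within $3t$ of $\pm x_i$.

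It therefore suffices to recover the $u_i$ with $|\beta_i|\ge1$ with total squared error $O(N+\zeta^2)$, where $N=\|\hat A-\sum_i\beta_iu_i^{\otimes3}\|^2$. By changing the signs of the $u_i$, we may assume $\beta_i\ge0$.

**Truncation.** Let $\mathcal K$ be the convex set of symmetric 3-tensors on $\mathbb R^D$ whose $D\times D^2$ flattening has operator norm at most 1. Clipping the singular values of $\sum_i\beta_iu_i^{\otimes3}$ gives

$$S_0=\sum_i\bar\beta_iu_i^{\otimes3},\qquad\bar\beta_i=\min(\beta_i,1).$$

This tensor is symmetric, so it is also the projection of $\sum_i\beta_iu_i^{\otimes3}$ onto $\mathcal K$.

Compute the projection $S$ of $\hat A$ onto $\mathcal K$ by semidefinite programming. Projections are nonexpansive, so $E=S-S_0$ satisfies $\|E\|^2\le N$. A feasible point within $\zeta$ of the projection is sufficient, since it only replaces $N$ by $2N+2\zeta^2$.

Put $e_i=\|E(u_i,\cdot,\cdot)\|$. Then $\sum_ie_i^2\le N$. Also $|S(v,v',v'')|\le\|v\|\|v'\|\|v''\|$, so $v\mapsto S(v,v,v)$ is 3-Lipschitz on the sphere.

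**Power iteration.** Let $F(v)$ be $S(v,v,\cdot)$ normalized to unit length, or a fixed unit vector if it vanishes. Note that $F(-v)=F(v)$. For a unit vector $v=u_i+z$,

$$S(v,v,\cdot)=\bar\beta_i(1-\|z\|^2)u_i+E(u_i,u_i+2z,\cdot)+S(z,z,\cdot).$$

For $\lambda>0$, the normalization of $\lambda u_i+y$ is within $2\|y\|/\lambda$ of $u_i$. Hence

$$\|F(v)-u_i\|\le3e_i+\tfrac14\|v-u_i\|\qquad\text{if }\bar\beta_i\ge0.9\text{ and }\|v-u_i\|\le0.1.\tag{6}$$

**Generating candidates.** Put $\kappa=10^{-4}$ and $\zeta'=\kappa\zeta/(20\sqrt B)$. Draw $\omega\sim N(0,I_D)$, and take a top eigenvector $v^0$ of $S(\omega,\cdot,\cdot)$. Apply $F$ to it $\lceil\log_4(1/\zeta')\rceil$ times to obtain $v$. Keep $v$ as a candidate if

$$\min_\pm\|v\pm v^0\|\le0.05\qquad\text{and}\qquad S(v,v,v)\ge1-\kappa .$$

Every candidate satisfies the implication

$$\bar\beta_i\ge0.9\ \text{ and }\ \|v-u_i\|\le0.05\quad\Longrightarrow\quad\|v-u_i\|\le4e_i+\zeta'.\tag{7}$$

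This is immediate if $e_i>1/40$. Otherwise, one of $\pm v^0$ lies in the ball in (6), all iterates stay there, and iterating (6) gives (7).

Call $i$ *good* if $\bar\beta_i=1$ and $e_i\le\kappa/100$. For good $i$, write $\omega=tu_i+\omega'$ with $\omega'\perp u_i$. Since $S\in\mathcal K$, (F5) gives $\|S(\omega',\cdot,\cdot)\|_{\rm op}\le\sqrt{2\log4D}$ with probability at least $1/2$. Independently, $t\ge100\sqrt{2\log4D}$ with probability $(4D)^{-O(1)}$.

On both events, $S(\omega,\cdot,\cdot)/t$ is within $0.011$ of $u_iu_i^\top$ in operator norm, so $v^0$ is within $0.02$ of $\pm u_i$. By (6), $\|v-u_i\|\le\kappa/10$, and $v$ passes both tests. After $(4D)^{O(1)}\log(B/\zeta)$ draws, every good $i$ has such a candidate with probability at least $1-\zeta$.

**Selection.** Scan the candidates. Accept one if its projection onto the span of those already accepted has norm at most $\kappa$. Let $v_1,\dots,v_h$ be the accepted vectors, and let $q_1,\dots,q_h$ be their Gram–Schmidt orthonormalization. Then $\|q_j-v_j\|\le2\kappa$ and $S(q_j,q_j,q_j)\ge1-7\kappa$.

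By Bessel's inequality, all but $N/\kappa^2$ indices $j$ have $|E(q_j,q_j,q_j)|\le\kappa$. For each such $j$,

$$1-8\kappa\le\sum_i\bar\beta_i\langle q_j,u_i\rangle^3\le\max_i\bar\beta_i\langle q_j,u_i\rangle .$$

A maximizing index $i$ has $\bar\beta_i\ge0.9$ and $\|q_j-u_i\|\le0.04$. By (7), $\|v_j-u_i\|\le4e_i+\zeta'$. Different $j$ give different $i$, because the $q_j$ are orthonormal. Let $J$ be the set of these indices $i$, so that $|J|\ge h-N/\kappa^2$.

Let $\Pi$ be the projector onto the accepted span. Since $\sum_i\|\Pi u_i\|^2\le h$,

$$\sum_{i\notin J}\|\Pi u_i\|^2\le h-|J|+\sum_{i\in J}(4e_i+\zeta')^2=O(N+\zeta^2).$$

Every candidate, whether accepted or rejected, has $\|\Pi v\|\ge\kappa$. Every good $i$ therefore has $\|\Pi u_i\|\ge\kappa/2$. It follows that only $O(N+\zeta^2)$ good indices lie outside $J$. Moreover, only $O(N)$ indices with $\bar\beta_i=1$ fail to be good.

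Finally, $h\le B+N/\kappa^2$, so cutting the output to $B$ vectors loses $O(N)$ more indices. Each lost index costs at most 2, and each remaining index costs at most $(4e_i+\zeta')^2$. The total is $O(N+\zeta^2)$. ∎

**Lemma 2 (Uniform sampling).** *Suppose $B\le d^s$ and $m\ge C(s,\eta,\epsilon)d^{14s}$. With probability at least $1-\epsilon$, the following holds for all unit $\beta$ and all $\Omega=\{Z>\tau\}$. The empirical means of*

$$\mathbf 1_\Omega\mathcal H,\qquad\mathbf 1_\Omega\mathcal H\mathcal H^\top,\qquad\mathbf 1_\Omega(Z-P)\mathcal H$$

*are each within $\eta$ of their expectations.*

*Proof.* The sets $\Omega$ are halfspaces in the $B$ fixed features $\chi(\langle w,x_i\rangle)$, so their VC dimension is at most $B+1$. For fixed $F\in L^2$, symmetrization and the lemmas of Sauer and Massart give

$$\mathbb E\sup_\Omega\big|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_\Omega F]\big|\le C\|F\|_2\sqrt{B\log m/m}.$$

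Put $\chi_{>K}=\chi-\sum_{n\le K}c_nh_n$. Apply this bound to all functions $\mathcal H_a\mathcal H_{a'}$ and $\chi_{>K}(\langle w,x_i\rangle)\mathcal H_a$. Their $L^2$ norms are at most $C(s)$ by (F2). There are at most $M(M+B)$ of them, and $M\le(2d)^{3s}$.

The sum of all the deviations thus has expectation at most $C(s)\sqrt{d^{13s}\log m/m}\le\eta\epsilon$. This sum bounds each of the three errors, because $\mathcal H$ contains the constant 1 and $|\beta_i|\le1$. Markov's inequality finishes the proof. ∎

In Lemmas 3–5, assume $\|\beta\|=1$, $B\mu^s\le1$ and $\gamma\le1$.

**Lemma 3 (Integration by parts).** *For $K'>K$, put $t=\sum_{n>K'}c_n^2$ and*

$$\xi=\sum_{K<n\le K'}c_n\langle A_n,H_n\rangle,\qquad\Gamma(F)=\sum_{K<n\le K'}\frac{c_n}n\big\langle\nabla\langle A_n,H_n\rangle,\nabla F\big\rangle .$$

*Then $\mathbb E[\xi F]=\mathbb E\,\Gamma(F)$ for smooth $F$ with polynomially bounded gradient. Moreover, for every $Q$ of degree at most $K$,*

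$$\|Z-P-\xi\|_2\le\sqrt{2t},\qquad\|\Gamma(Q)\|_2\le C_{K'}\sqrt{\gamma\operatorname{Var}Q},\qquad\|\Gamma(\xi)-\sigma^2\|_2\le C_{K'}\sqrt\gamma+t .$$

*Proof.* The identity is Gaussian integration by parts for eigenfunctions of the Ornstein–Uhlenbeck operator. By (3), the first inequality holds and $|\mathbb E\xi^2-\sigma^2|\le t+\gamma$.

Let $X_a$ have columns $x_i^{\otimes a}$. For $n>K$ and $1\le a\le n/2$, the $(a,n-a)$ flattening of $A_n$ is $X_a\operatorname{diag}(\beta)X_{n-a}^\top$. Separating the diagonal of each Gram matrix gives

$$\|X_a\operatorname{diag}(\beta)\|_{\rm op}^2\le\max_i\beta_i^2+\mu=\gamma,\qquad\|X_{n-a}\|_{\rm op}^2\le1+B\mu^s\le2 .$$

By symmetry, every flattening with $1\le a<n$ has operator norm at most $\sqrt{2\gamma}$. Hence

$$\|A_n\otimes_aA'\|\le\sqrt{2\gamma}\,\|A'\|\qquad\text{for }1\le a<n.\tag{8}$$

Expand $\Gamma(Q)$ by (F4). Every term has $a\le K<n$, so (8) gives the second inequality.

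In the expansion of $\Gamma(\xi)$, the terms with $a=n=n'$ are constants, and they sum to $\mathbb E\,\Gamma(\xi)=\mathbb E\xi^2$. Every other term has $a<\max(n,n')$, so (8) applies to a factor of the larger order. This gives the third inequality. ∎

**Lemma 4 (Bounded low-degree part).** *For all $\Lambda_0,\eta>0$ there is $\gamma_0=\gamma_0(s,\Lambda_0,\eta)>0$ such that, if $\Lambda\le\Lambda_0$ and $\gamma\le\gamma_0$, then for every $\tau$,*

$$\Big\|\mathbb E\Big[\Big(\mathbf 1[Z>\tau]-\Phi\big(\tfrac{P-\tau}\sigma\big)\Big)\mathcal H\Big]\Big\|\le\eta .$$

*Proof.* Fix $Q$ of degree at most $K$ with $\|Q\|_2=1$. Let $\nu$ be an independent standard normal, and put $V_\varphi=P+\xi\sin\varphi+\sigma\nu\cos\varphi$. Let $\psi$ be smooth with $|\psi'|,|\psi''|\le M_\psi$. Integration by parts in $w$ and $\nu$ gives

$$\frac d{d\varphi}\mathbb E[\psi(V_\varphi)Q]=\cos\varphi\;\mathbb E\Big[\psi''(V_\varphi)Q\big(\Gamma(P)+(\Gamma(\xi)-\sigma^2)\sin\varphi\big)+\psi'(V_\varphi)\Gamma(Q)\Big].$$

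Integrate over $[0,\pi/2]$, and apply Cauchy–Schwarz and Lemma 3. This yields

$$\big|\mathbb E[(\psi(Z)-\psi(P+\sigma\nu))Q]\big|\le\varrho:=M_\psi\big(\sqrt{2t}+t+C_{K'}(2+\Lambda_0)\sqrt\gamma\big).\tag{9}$$

For $\alpha\in(0,1)$, choose smooth $[0,1]$-valued functions $\psi_-\le\mathbf 1[\,\cdot>\tau]\le\psi_+$ that agree outside $[\tau-\alpha,\tau+\alpha]$, with $M_\psi=C/\alpha^2$. The bounded density of $\sigma\nu$ gives $\mathbb E(\psi_+-\psi_-)(P+\sigma\nu)\le\alpha/\sigma$. Applying (9) with $Q=1$ then gives $\mathbb E(\psi_+-\psi_-)(Z)\le\alpha/\sigma+2\varrho$. Consequently,

$$\big|\mathbb E[(\mathbf 1[Z>\tau]-\mathbf 1[P+\sigma\nu>\tau])Q]\big|\le\varrho+2\sqrt{\alpha/\sigma+2\varrho}.$$

Choose $\alpha$ small, then $K'$ large, and then $\gamma_0$ small, so that the right side is at most $\eta$. Averaging over $\nu$ and taking the supremum over $Q$ proves the claim. ∎

**Lemma 5 (Dominant low-degree part).** *For every $\eta>0$ there are $\Lambda_0,\gamma_0>0$, depending only on $s$ and $\eta$, such that if $\Lambda\ge\Lambda_0$ and $\gamma\le\gamma_0$, then for every $\tau$,*

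$$\Pr[Z=\tau]\le\eta,\qquad\big\|\mathbb E[\mathbf 1[Z>\tau](Z-P)\mathcal H]\big\|\le\eta .$$

*Proof.* Let $\psi$ increase smoothly from 0 to 1 on $[-1,1]$, with $|\psi'|\le1$. Put $F=\psi((P-\tau)/(\alpha\Lambda))$. Since $\|P-\tau\|_2\ge\Lambda$, (F3) and (3) show that the event

$$\{|P-\tau|\le\alpha\Lambda\}\cup\{|Z-P|\ge\alpha\Lambda\}$$

has probability at most $\varrho=CK\alpha^{1/K}+(\alpha\Lambda)^{-2}$. Outside this event, $Z\ne\tau$ and $F=\mathbf 1[Z>\tau]$.

Fix $Q$ of degree at most $K$ with $\|Q\|_2=1$. Hölder's inequality and (F2) give

$$\big|\mathbb E[(\mathbf 1[Z>\tau]-F)(Z-P)Q]\big|\le3^{K/2}\varrho^{1/4}.$$

Applying Lemma 3 to the function $FQ$ gives

$$|\mathbb E[FQ(Z-P)]|\le\sqrt{2t}+\|\Gamma(Q)\|_2+\frac{\|\Gamma(P)\|_2}{\alpha\Lambda}\le\sqrt{2t}+C_{K'}\sqrt\gamma\,(1+1/\alpha).$$

Choose $\alpha$ small, then $\Lambda_0$ and $K'$ large, and then $\gamma_0$ small. ∎

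**Lemma 6 (Probit inversion).** *For every $\rho>0$ there is $\lambda=\lambda(K,\rho)>0$ with the following property. If $\|p^*\|\le\rho$ and $\|\hat y-\mathbb E[\Phi(\langle p^*,\mathcal H\rangle)\mathcal H]\|\le2\eta$, then a point within $3\eta/\lambda$ of $p^*$ can be computed with probability at least $1-\epsilon$ in time $\operatorname{poly}(M,1/\eta,1/\epsilon)$.*

*Proof.* Let $J(p)=\mathbb E\Psi(\langle p,\mathcal H\rangle)$. Take $\|p\|\le\rho$, a unit vector $v$, and $Q=\langle v,\mathcal H\rangle$. Put $x=2\cdot3^K\rho$. By Cauchy–Schwarz, Chebyshev's inequality and (F2),

$$\mathbb E\big[Q^2\,\mathbf 1[|\langle p,\mathcal H\rangle|>x]\big]\le3^K\rho/x=1/2 .$$

Hence $v^\top\nabla^2J(p)v=\mathbb E[\Phi'(\langle p,\mathcal H\rangle)Q^2]\ge\lambda:=\Phi'(x)/2$.

Let $\hat p$ minimize $J(p)-\langle p,\hat y\rangle$ on the ball. Strong convexity and first-order optimality give

$$\lambda\|\hat p-p^*\|^2\le\langle\hat y-\nabla J(p^*),\hat p-p^*\rangle,$$

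so $\|\hat p-p^*\|\le2\eta/\lambda$.

The attacker can draw fresh Gaussians $w$ and form the unbiased gradients $\Phi(\langle p,\mathcal H(w)\rangle)\mathcal H(w)-\hat y$, which have second moment $O(M)$. Projected SGD has mean squared distance $O(M/(\lambda^2n))$ to $\hat p$ after $n$ steps. Taking $n=O(M/(\eta^2\epsilon))$ and applying Markov's inequality completes the proof. ∎
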